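# A-posteriori estimates of prescribed effectivity for the control error and the total error in control-constrained, linear-quadratic problems

Claude

*Autonomous unpublished manuscript*

We construct a-posteriori estimators for linear-quadratic optimal control problems with control constraints. One of them estimates the error of the control alone. The other estimates the combined error of observation, control and adjoint state studied by Schneider and Wachsmuth. If the control-to-observation operator is compact and two linear equations are solved accurately enough, the effectivity indices lie in any prescribed interval $[1-q,1+q]$. A computable test certifies the accuracy.

We realize the estimators for two elliptic problems on convex polygons, with piecewise polynomial desired state, arbitrary shape-regular meshes and regularization parameter $\alpha\in(0,1]$. On $N$ cells, they require two linear systems with $O(N\ell^3)$ unknowns and one nonlinear equation whose dimension depends on $q$ and $\alpha$, but not on the mesh. For the combined error with distributed observation, $\ell=O(\log(2/(q\alpha)))$. In the other cases, the estimated error has to be nonzero and enters $\ell$ logarithmically. We also show that no semialgebraic formula is reliable and efficient for the control error, and that the estimator of Schneider and Wachsmuth for boundary observation is in general not efficient.

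## 1 Introduction

A model for the problems studied here is

$$
\begin{aligned}
\text{Minimize}\quad&\tfrac12\|y-y_d\|_Z^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\
\text{such that}\quad&-\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_n y=0\ \text{ on }\partial\Omega,\\
\text{and}\quad&u_a\le u\le u_b.
\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^2$ is a convex polygon, $u_a\le u_b$ belong to $L^2(\Omega)$, and $Z$ is $L^2(\Omega)$ or $L^2(\partial\Omega)$. Let $(y_h,u_h,p_h)$ approximate the optimal state, control and adjoint state $(\bar y,\bar u,\bar p)$. We want to estimate the control error and the total error,

$$
\mathrm{err}_u=\|\bar u-u_h\|_{L^2(\Omega)},\qquad
\mathrm{err}^2=\|\bar y-y_h\|_Z^2+\alpha\,\mathrm{err}_u^2+\tfrac1\alpha\|\bar p-p_h\|_{L^2(\Omega)}^2 .
$$

The *ratio* of a two-sided estimate is the quotient of its upper and lower bound.

Our starting point is the main result of Schneider and Wachsmuth [2015, Theorems 2.4 and 2.6]. Their estimator combines the three residuals of the optimality system and satisfies

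$$
\mathrm{err}^2\le(6+6L+4L^2)\,\mathrm{est}_{\rm SW}^2,\qquad
\mathrm{est}_{\rm SW}^2\le(3+\varepsilon+2L)\,\mathrm{err}^2 .\tag{1.2}
$$

Here $L=\|\mathcal S\|^2/\alpha$, $\mathcal S$ is the control-to-observation operator, and $\varepsilon\ge0$ is a tolerance. The ratio is of order $\alpha^{-3/2}$, and their Remark 2.8 lowers it to $\alpha^{-1}$. They leave two questions open. Is there a reliable and efficient estimator for $\mathrm{err}_u$? Is their finite element estimator for boundary observation efficient?

We obtain the following results.

1. In the abstract setting, we prove two-sided bounds for $\mathrm{err}_u$ and for $\mathrm{err}$ (Theorem 2.2). For compact $\mathcal S$, their ratios can be brought arbitrarily close to one. With exact solutions of the linear equations, the ratio for $\mathrm{err}_u$ is optimal for the information used (Theorem 2.4).
2. For (1.1) with piecewise polynomial $y_d$, $\alpha\le1$ and nonzero error, finite-dimensional computations achieve an effectivity in $[1-q,1+q]$ on every shape-regular mesh (Theorems 3.6 and 4.2). We assume neither saturation, nor a small mesh size, nor any property of the active set.
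3. No semialgebraic expression in the data is reliable and efficient for $\mathrm{err}_u$, even on one fixed mesh (Theorem 3.7). This is why our estimator for $\mathrm{err}_u$ contains a loop with a stopping test.
4. The second question has a negative answer for linear and quadratic elements (Theorem 4.1). The counterexample uses a bounded, mesh-dependent lower bound $u_a$.

The new estimators cost more than residual estimators, and they are not local. They need two linear solves in an enriched space and a finite-rank approximation of $\mathcal S$, which is computed once. Thus $\alpha$ leaves the constants and enters the cost, logarithmically through the enrichment and algebraically through the finite-rank operator. We measure cost in unknowns, and we assume that integrals involving the pointwise projection are evaluated exactly.

Abstract estimates in energy norms are due to Kohls et al. [2014]. Gaspoz et al. [2025] obtain the ratio $O(\alpha^{-1/2})$, and a bounded ratio on meshes which are fine relative to $\alpha$. Both works estimate a sum which contains the energy errors of state and adjoint state. The recovery estimators of Li et al. [2007] are asymptotically exact under additional assumptions which ensure superconvergence.

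For the control alone, Tröltzsch and Volkwein [2009] give an upper bound in terms of the exact reduced gradient. Kartmann and Volkwein [2025, Corollary 6] give a two-sided bound with ratio $1+L$ for unconstrained problems, again from the exact gradient. That gradient is not available in a finite element computation.

Several of our tools are known. The auxiliary problem in Section 2 is a proximal Newton-type step, see Lee et al. [2014], and its reduction to a small equation is as in Becker et al. [2019]. The control in this step is left undiscretized, following Hinze [2005]. Comparison with an improved approximation is the principle of hierarchical estimators, see Bank and Smith [1993]. The enriched spaces use the geometric meshes of Guo and Babuška [1986]. Our main technical step is Proposition 3.4, a certified exponential reduction of the $L^2$-errors which is uniform over all shape-regular meshes.

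Section 2 contains the abstract theory. Sections 3 and 4 treat distributed and boundary observation, and Section 5 concludes.

## 2 Abstract linear-quadratic control problem

### 2.1 Preliminaries: optimality conditions and errors

Let $U$ and $Z$ be real Hilbert spaces, $\mathcal S\in\mathcal L(U,Z)$, $z_d\in Z$ and $\alpha>0$. Let $U_{\rm ad}\subset U$ be nonempty, closed and convex. The problem

$$
\text{Minimize}\quad\tfrac12\|\mathcal Su-z_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{such that}\quad u\in U_{\rm ad}\tag{2.1}
$$

has a unique solution $\bar u$, characterized by

$$
\bar z=\mathcal S\bar u,\qquad\bar\rho=\mathcal S^\star(z_d-\bar z),\qquad(\alpha\bar u-\bar\rho,u-\bar u)\ge0\quad\forall u\in U_{\rm ad}.\tag{2.2}
$$

We write $\bar x=(\bar z,\bar u,\bar\rho)$ and $\|(z,u,\rho)\|_\alpha^2=\|z\|^2+\alpha\|u\|^2+\alpha^{-1}\|\rho\|^2$. For an arbitrary $x_h=(z_h,u_h,\rho_h)\in Z\times U\times U$, let

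$$
\mathrm{err}_u=\|\bar u-u_h\|,\qquad \mathrm{err}=\|\bar x-x_h\|_\alpha,\qquad
\hat z=\mathcal Su_h,\qquad\hat\rho=\mathcal S^\star(z_d-\hat z).
$$

### 2.2 Error estimator

**Assumption 2.1.** We are given an operator $\mathcal S_n\in\mathcal L(U,Z)$ of rank at most $n$, a pair $(z^\circ,\rho^\circ)\in Z\times U$, and nonnegative numbers $\sigma,\delta,\tau,\varepsilon_z,\varepsilon_\rho$ with

$$
\|\mathcal S-\mathcal S_n\|\le\sigma,\quad
\|\mathcal S^\star\mathcal S-\mathcal S_n^\star\mathcal S_n-\tau I\|\le\delta,\quad
\|z^\circ-\hat z\|\le\varepsilon_z,\quad\|\rho^\circ-\hat\rho\|\le\varepsilon_\rho .
$$

Let $\tilde u$ be the unique minimizer over $U_{\rm ad}$ of

$$
\tfrac\alpha2\|u\|^2-(\rho^\circ,u)+\tfrac12\|\mathcal S_n(u-u_h)\|^2+\tfrac\tau2\|u-u_h\|^2 .
$$

We complete it to a triple $\tilde x=(\tilde z,\tilde u,\tilde\rho)$ by

$$
\tilde z=z^\circ+\mathcal S_n(\tilde u-u_h),\qquad
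\tilde\rho=\rho^\circ-(\mathcal S_n^\star\mathcal S_n+\tau I)(\tilde u-u_h).
$$

The optimality condition for $\tilde u$ then reads

$$
(\alpha\tilde u-\tilde\rho,u-\tilde u)\ge0\qquad\forall u\in U_{\rm ad}.\tag{2.3}
$$

Equivalently, $\tilde u=u(\xi)$, where $\xi\in\operatorname{range}\mathcal S_n$ solves

$$
\xi-\mathcal S_n(u(\xi)-u_h)=0,\qquad
u(\xi):=\operatorname{Proj}_{U_{\rm ad}}\frac{\rho^\circ+\tau u_h-\mathcal S_n^\star\xi}{\alpha+\tau}.\tag{2.4}
$$

This is a Lipschitz continuous, strongly monotone equation with at most $n$ unknowns. Our estimators are

$$
\mathrm{est}_u:=\|\tilde u-u_h\|,\qquad\mathrm{est}:=\|\tilde x-x_h\|_\alpha .
$$

The operator $\mathcal S_n$ acts only on the correction $\tilde u-u_h$. Its inaccuracy therefore causes a relative error, as the following computation shows. Put $e=\bar u-u_h$ and $d=\tilde u-\bar u$. Since $\bar\rho=\hat\rho-\mathcal S^\star\mathcal Se$, we have

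$$
\tilde\rho-\bar\rho=w-\tau d-\mathcal S_n^\star\mathcal S_nd,\qquad
w:=\rho^\circ-\hat\rho+(\mathcal S^\star\mathcal S-\mathcal S_n^\star\mathcal S_n-\tau I)e,
$$

and $\|w\|\le\varepsilon_\rho+\delta\|e\|$. Testing (2.2) with $\tilde u$ and (2.3) with $\bar u$ gives $\alpha\|d\|^2\le(\tilde\rho-\bar\rho,d)$, that is,

$$
(\alpha+\tau)\|d\|^2+\|\mathcal S_nd\|^2\le(w,d).
$$

It follows that

$$
\|d\|\le\frac{\|w\|}{\alpha+\tau},\qquad
\|\mathcal S_nd\|\le\frac{\|w\|}{2\sqrt\alpha},\qquad
\|w-\tau d\|\le\|w\| .
$$

The second bound uses Young's inequality, and the third uses $(w,d)\ge\tau\|d\|^2$. Together with $\tilde z-\bar z=z^\circ-\hat z-(\mathcal S-\mathcal S_n)e+\mathcal S_nd$, they yield

$$
\|\tilde z-\bar z\|\le\varepsilon_z+\sigma\|e\|+\frac{\|w\|}{2\sqrt\alpha},\qquad
\|\tilde\rho-\bar\rho\|\le\Big(1+\frac{\|\mathcal S_n\|}{2\sqrt\alpha}\Big)\|w\| .
$$

We abbreviate $\kappa=\frac12(5+\|\mathcal S_n\|/\sqrt\alpha)$ and

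$$
\theta_u=\frac{\delta}{\alpha+\tau},\quad
\beta_u=\frac{\varepsilon_\rho}{\alpha+\tau},\qquad
\theta=\frac{\sigma}{\sqrt\alpha}+\frac{\kappa\delta}{\alpha},\quad
\beta=\varepsilon_z+\frac{\kappa\varepsilon_\rho}{\sqrt\alpha}.
$$

Adding the three weighted components and using $\sqrt\alpha\|e\|\le\mathrm{err}$ proves (2.5) below. The triangle inequality then gives (2.6).

**Theorem 2.2.** Under Assumption 2.1,

$$
\|\tilde u-\bar u\|\le\theta_u\,\mathrm{err}_u+\beta_u,\qquad
\|\tilde x-\bar x\|_\alpha\le\theta\,\mathrm{err}+\beta.\tag{2.5}
$$

If $\theta_u<1$, respectively $\theta<1$, then

$$
\frac{\mathrm{est}_u-\beta_u}{1+\theta_u}\le\mathrm{err}_u\le\frac{\mathrm{est}_u+\beta_u}{1-\theta_u},
\qquad
\frac{\mathrm{est}-\beta}{1+\theta}\le\mathrm{err}\le\frac{\mathrm{est}+\beta}{1-\theta}.\tag{2.6}
$$

If $\mathcal S$ is compact, a truncated singular value decomposition makes $\theta_u$ and $\theta$ as small as we wish, independently of $x_h$. Whether $(z^\circ,\rho^\circ)$ is accurate enough can be checked a posteriori.

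**Corollary 2.3.** Let $q\in(0,1)$ and $\theta_u\le q/4$. If

$$
\beta_u\le\tfrac q4\,\mathrm{est}_u,\tag{2.7}
$$

then $|\mathrm{est}_u-\mathrm{err}_u|\le\|\tilde u-\bar u\|\le q\,\mathrm{err}_u$. The test (2.7) is passed whenever $\beta_u\le\frac q8\mathrm{err}_u$. The same statements hold for $\theta,\beta,\mathrm{est},\mathrm{err}$ and $\|\tilde x-\bar x\|_\alpha$.

*Proof.* From (2.6) and (2.7) we get $\mathrm{est}_u\le\frac53\mathrm{err}_u$. Hence the bound in (2.5) is at most $\frac23q\,\mathrm{err}_u$. If $\beta_u\le\frac q8\mathrm{err}_u$, then (2.6) gives $\mathrm{est}_u\ge\frac12\mathrm{err}_u$, and (2.7) follows. The total error is treated identically. ∎

**Theorem 2.4.** Let $\mathcal S_n=\Pi\mathcal S$ with an orthogonal projection $\Pi$ of rank $n\ge0$, and let $\|\mathcal S-\mathcal S_n\|\le\sigma$ with $\sigma>0$. Take $\tau=\delta=\sigma^2/2$, $\rho^\circ=\hat\rho$ and $\varepsilon_\rho=0$. Then the bounds (2.6) for $\mathrm{err}_u$ have the ratio

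$$
1+\sigma^2/\alpha .
$$

For given $n,\sigma,\alpha$, no bounds which depend only on these numbers and on $U_{\rm ad},z_d,x_h,\hat z,\hat\rho,\mathcal S_n$ guarantee a smaller ratio for all such problems.

*Proof.* We have $0\le\mathcal S^\star\mathcal S-\mathcal S_n^\star\mathcal S_n=\mathcal S^\star(I-\Pi)\mathcal S\le\sigma^2I$. So $\tau$ and $\delta$ are admissible, and $(1+\theta_u)/(1-\theta_u)=1+\sigma^2/\alpha$.

For the second claim, take $U=\mathbb R^{n+1}$, $Z=\mathbb R^{n+2}$, $U_{\rm ad}=[-1,1]^{n+1}$, $x_h=0$ and $z_d=e_{n+1}$. Let $\Pi$ project onto the first $n$ coordinates. For $0<t<\min\{\sigma,\alpha\}$, define

$$
\mathcal Se_j=\sigma e_j\ \ (j\le n),\qquad\mathcal Se_{n+1}=te_{n+1}+re_{n+2},\qquad r\in\{0,\sqrt{\sigma^2-t^2}\}.
$$

The listed information is the same for both values of $r$, whereas $\mathrm{err}_u=t/(\alpha+t^2+r^2)$. The quotient of the two errors tends to $1+\sigma^2/\alpha$ as $t\searrow0$. ∎

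**Remark 2.5.** For $n=0$ we obtain the ratio $1+L$, with constraints and without compactness. A small $n$ can already do much better. In the example of Schneider and Wachsmuth [2015, Section 3.5], $\Omega=(0,1)^2$, $Z=L^2(\Omega)$ and $\alpha=0.05$. If $\Pi$ is the mean value, then $\sigma=(1+\pi^2)^{-1}$ and (2.4) is a scalar equation. The resulting ratio for $\mathrm{err}_u$ is below $1.17$, while (1.2) gives a ratio of about $272$ for $\mathrm{err}$. Both numbers refer to exactly evaluated PDE terms.

## 3 Distributed control of an elliptic equation

We consider (1.1) with $U=Z=L^2(\Omega)$. Let $\langle Ay,v\rangle=\int_\Omega\nabla y\cdot\nabla v+yv\,dx$ on $H^1(\Omega)$. Then $\mathcal S=A^{-1}$ has norm one, and we write $y,p$ for $z,\rho$. To satisfy Assumption 2.1, we need certified approximations of

$$
\hat y=A^{-1}u_h,\qquad\hat p=A^{-1}(y_d-\hat y).
$$

### 3.1 Finite element discretization

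Let $\mathcal T$ be a conforming triangulation of $\Omega$ into $N$ closed triangles $K$. Their diameters $h_K$ are at most $\gamma$ times their inradii. Let $\mathcal P^k$, $k\ge1$, be the continuous piecewise polynomials of degree at most $k$.

We assume that $y_h,p_h\in\mathcal P^k$, and that $u_h$ and $y_d$ are piecewise polynomials of degree at most $k$, possibly discontinuous. No discrete equation has to be satisfied. Unless stated otherwise, the generic constants $C,c,b>0$ depend only on $\Omega$, $\gamma$ and $k$.

We write $\omega_K$ for the union of the cells touching $K$, and $\omega_K^+$ for the union of those touching $\omega_K$. For $x\in K$, let $r(x)$ be the distance to the nearest vertex of $K$. The pair $(f,g)$ denotes the functional

$$
\varphi\mapsto\int_\Omega f\varphi\,dx+\sum_E\int_Eg\varphi\,ds,
$$

where $E$ runs over all edges of $\mathcal T$. We call it *polynomial* if all $f|_K$ and $g|_E$ are polynomials of degree at most $k$. For $v\in\mathcal P^k$, the functional $Av=(v-\Delta v,[\![\partial_nv]\!])$ is polynomial. Here $\Delta$ is taken cellwise, and $[\![\partial_nv]\!]$ is the sum of the outer normal derivatives from the one or two adjacent cells.

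For a *level* $\ell\ge\max\{k,4\}$, we refine $\mathcal T$ as follows. Cut each $K$ along the lines on which one barycentric coordinate equals $1-2^{-j}$, $j=1,\dots,\ell$. Then split each resulting trapezoid by a diagonal. This gives a conforming, uniformly shape-regular mesh $\mathcal T_\ell$ with $6\ell-2$ cells $T$ in each $K$.

The three cells containing a vertex of $K$ are called *innermost*. They have diameter $2^{-\ell}h_K$. We have $r\le Ch_T$ on every cell, and $r\ge ch_T$ on those which are not innermost. Let $V_\ell\supset\mathcal P^k$ be the continuous piecewise polynomials of degree at most $\ell$ on $\mathcal T_\ell$. Then $\dim V_\ell\le CN\ell^3$.

### 3.2 Errors in the state and adjoint equation

We carry along a parameter $s\in\{1,\frac12\}$, whose second value is needed in Section 4. Let $F=(f,g)$, where $g$ is supported on $\partial\Omega$ and $f,g$ are piecewise polynomials of degree at most $\ell$ on $\mathcal T_\ell$. For $v\in V_\ell$, define

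$$
\mu_s(v;F)^2=\sum_{K\in\mathcal T}h_K^{2s}\sum_{T\subset K}\Big(h_T^2\|f+\Delta v-v\|_{L^2(T)}^2+h_T\|g-[\![\partial_nv]\!]\|_{L^2(\partial T)}^2\Big).
$$

Let $R_\ell^sF$ minimize $\mu_s(\,\cdot\,;F)$ over all $v\in V_\ell$ with

$$
\langle Av,\varphi_h\rangle=F(\varphi_h)\qquad\forall\varphi_h\in\mathcal P^1.\tag{3.1}
$$

The Galerkin solution in $\mathcal P^1$ is feasible, and $\mu_s(\,\cdot\,;0)$ is a norm. So $R_\ell^sF$ is well defined and is obtained from one linear system with $O(N\ell^3)$ unknowns. We compare it with the best approximation in the norm

$$
|||v|||_s^2=\sum_{K\in\mathcal T}h_K^{2s}\big(\|\nabla v\|_{L^2(K)}^2+h_K^{-2}\|v\|_{L^2(K)}^2\big).
$$

**Lemma 3.1.** Let $w=A^{-1}F$. There is a constant $c_{\rm rel}=c_{\rm rel}(\Omega,\gamma)$ such that every $v\in V_\ell$ with (3.1) satisfies

$$
\|w-v\|_{L^2(\Omega)}\le c_{\rm rel}\,\mu_1(v;F),\qquad
\|w-v\|_{L^2(\partial\Omega)}\le c_{\rm rel}\,\mu_{1/2}(v;F).\tag{3.2}
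$$

Moreover,

$$
\mu_s(R^s_\ell F;F)\le C\ell^{C}\inf_{v\in V_\ell}|||w-v|||_s .\tag{3.3}
$$

*Proof.* Let $D=\Omega$ for $s=1$ and $D=\partial\Omega$ for $s=\frac12$. Let $\varphi$ solve $A\varphi=(w-v,\,\cdot\,)_{L^2(D)}$. Then $\|\varphi\|_{H^{1+s}(\Omega)}\le C\|w-v\|_{L^2(D)}$, by Grisvard [1985, Section 3.2.1] and Jerison and Kenig [1981], respectively.

Put $\psi=\varphi-\mathcal I\varphi$, where $\mathcal I$ is nodal interpolation into $\mathcal P^1$. On the reference triangle, $H^{1+s}$ embeds into $C^{0,1/4}$. Since $\psi$ vanishes at the vertices, the Bramble–Hilbert lemma and scaling give

$$
|\psi(x)|\le C\,(r(x)/h_K)^{1/4}\,h_K^s\,|\varphi|_{H^{1+s}(K)}\qquad(x\in K).
$$

As $\sum_{T\subset K}(h_T/h_K)^{1/2}\le C$, we obtain $\sum_{T\subset K}\|\psi\|_{L^\infty(T)}^2\le Ch_K^{2s}|\varphi|^2_{H^{1+s}(K)}$. Now (3.1), cellwise integration by parts and the Cauchy–Schwarz inequality show

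$$
\|w-v\|^2_{L^2(D)}=\langle F-Av,\psi\rangle\le C\mu_s(v;F)\,|\varphi|_{H^{1+s}(\Omega)} .
$$

This proves (3.2).

For any $v\in V_\ell$, the residuals are polynomials of degree at most $\ell$. The usual bubble function argument, with inverse estimates that are explicit in the degree, gives

$$
h_T\|f+\Delta v-v\|_{L^2(T)}+h_T^{1/2}\|g-[\![\partial_nv]\!]\|_{L^2(\partial T)}\le C\ell^C\|w-v\|_{H^1(\omega_T)},
$$

see Melenk and Wohlmuth [2001]. Here $\omega_T$ consists of $T$ and its neighbours in $\mathcal T_\ell$. Hence $\mu_s(v;F)\le C\ell^C|||w-v|||_s$.

It remains to enforce (3.1). For $\zeta\in H^1(\Omega)$, define $B\zeta\in\mathcal P^4$ in two steps. First match the mean of $\zeta$ on each edge of $\mathcal T$ by quadratic edge bubbles. Then match its moments against affine functions on each $K$ by adding an affine function times the cubic cell bubble. Integration by parts gives $\langle A(\zeta-B\zeta),\varphi_h\rangle=0$ for $\varphi_h\in\mathcal P^1$. The trace inequality and scaling give $|||B\zeta|||_s\le C|||\zeta|||_s$. For every $v\in V_\ell$, the function $v+B(w-v)$ therefore satisfies (3.1), and inserting it into $\mu_s$ proves (3.3). ∎

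To bound the infimum in (3.3), we use two classical facts.

**(H)** If $-\Delta V+t^2V=0$ and $|V|\le M$ in the unit disc, with $t\in\mathbb R$, then $V$ extends holomorphically to a fixed ball around $0$ in $\mathbb C^2$, with modulus at most $CM$. Indeed, $V(x)\cos(tx_3)$ is a bounded harmonic function of three variables.

**(P)** Let $T$ be a fixed closed triangle or square, and let $O\subset\mathbb C^2$ be a neighbourhood of $T$. If $v$ is holomorphic on $O$ with $|v|\le M$, there is a polynomial $\pi$ of degree at most $\ell$ with $\|v-\pi\|_{W^{1,\infty}(T)}\le CMe^{-b\ell}$. The constants depend only on $T$ and $O$. This is the Bernstein–Walsh theorem in several variables, see Siciak [1962], combined with Markov's inequality.

For $a\in(0,1]$, let $[v]_{K,a}$ be the infimum of all $M$ with the following property: around every $x\in K$ which is not a vertex, $v|_K$ extends holomorphically to the complex ball of radius $a\,r(x)$, with modulus at most $M$. Define $[g]_{E,a}$ in the same way for functions on an edge, using the distance to its end points.

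**Lemma 3.2.** Let $v\in H^1(\Omega)$ solve $Av=(f_0,g_0)+(f,g)$, where $(f_0,g_0)$ is polynomial. Suppose that the numbers

$$
M_K=h_K^{-1}\|v\|_{L^2(\omega_K^+)}+h_K^2\max_{K'\subset\omega_K^+}[f]_{K',a}+h_K\max_{E\subset\omega_K^+}[g]_{E,a}
$$

are finite. Then $v\in C(\bar\Omega)$, and

$$
[v]_{K,a'}\le CM_K,\qquad
\|v-v(z)\|_{L^\infty(T)}+\|\nabla v\|_{L^2(T)}\le C\,2^{-\nu\ell}M_K\tag{3.4}
$$

for every $K$ and every innermost cell $T\subset K$ at a vertex $z$. The constants $a',\nu\in(0,1]$ and $C$ depend only on $\Omega,\gamma,k,a$.

*Proof.* We write $h=h_K$.

*Step 1: the polynomial data.* For a cell $K'\subset\omega_K^+$, test the equation with $\chi f_0$, where $\chi$ is a smooth cut-off function on the inscribed disc. Moving all derivatives onto the test function and using norm equivalence for polynomials gives

$$
h^2\|f_0\|_{L^\infty(K')}\le C\big(h^{-1}\|v\|_{L^2(K')}+h^2\|f\|_{L^\infty(K')}\big)\le CM_K .
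$$

For an edge $E\subset\omega_K$, extend $g_0$ constantly in the normal direction. Test with $\chi g_0$, where $\chi$ is now radial about the midpoint of $E$, with radius $ch$. This test function is smooth and has zero normal derivative on $E$. So all derivatives can again be moved onto it, also if $E\subset\partial\Omega$. We obtain $h\|g_0\|_{L^\infty(E)}\le CM_K$.

For polynomials of degree at most $k$, the seminorms $[\,\cdot\,]$ are bounded by $C$ times the maximum norm. On $\omega_K$, we may therefore absorb $(f_0,g_0)$ into $(f,g)$.

*Step 2: Hölder continuity.* Let $E$ be an edge of $K'$ with opposite vertex $x_E$. Extend $g|_E$ constantly along the rays from $x_E$. Integration along these rays shows

$$
\int_Eg\varphi\,ds=\frac{|E|}{2|K'|}\int_{K'}g\,\big(2\varphi+(x-x_E)\cdot\nabla\varphi\big)\,dx .
$$

The points of $\Omega$ within distance $ch$ of $K$ belong to $\omega_K$. For test functions supported within this distance, the equation thus becomes

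$$
\langle Av,\varphi\rangle=\int_\Omega\tilde f\varphi+G\cdot\nabla\varphi\,dx,\qquad h^2\|\tilde f\|_\infty+h\|G\|_\infty\le CM_K .
$$

The local De Giorgi–Nash–Moser estimate bounds a Hölder norm of such a solution by its $L^2$-norm and the maximum norms of the data, see Gilbarg and Trudinger [2001, Theorem 8.24]. We apply it on the scale $h$. Near $\partial\Omega$, we first flatten the boundary by a bi-Lipschitz map and reflect evenly. For $x\in K$ and $t\le ch$, this gives $|v|\le CM_K$ on $B_t(x)\cap\Omega$ and the bound for the first term in

$$
\|v-v(x)\|_{L^\infty(B_t(x)\cap\Omega)}+\|\nabla v\|_{L^2(B_t(x)\cap\Omega)}\le C(t/h)^\nu M_K .
$$

The second term is bounded by testing with $\chi^2(v-v(x))$, where $\chi$ is a cut-off function on $B_{2t}(x)$. Covering $T$ by a bounded number of such discs proves the second estimate in (3.4).

*Step 3: analyticity.* Let $x$ lie on an edge $E$ of $K$, with $r=r(x)>0$. A disc of radius $cr$ around $x$ meets no other edge. After scaling by $r$, the operator is $-\Delta+r^2$, where $r\le\operatorname{diam}\Omega$. The scaled data are $r^2f$ on either side of $E$ and $rg$ on $E$. They are holomorphic on balls of fixed radius and bounded by $CM_K$.

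On each side of $E$, solve $-\Delta W+r^2W=r^2f$ with $W=0$ on $E$. Prescribe the outer normal derivative $rg$ on the side of $K$, and zero on the other side. By the linear Cauchy–Kovalevskaya theorem, these solutions are holomorphic on a smaller fixed ball and bounded by $CM_K$. The method of majorants makes both constants uniform.

The glued function $W$ solves the same weak equation as $v$ near $x$. So $v-W$ solves the homogeneous equation in a disc, after even reflection if $E\subset\partial\Omega$. By Step 2 and (H), $v|_K$ extends to a complex ball of radius $c_1r(x)$, with bound $CM_K$.

These balls also serve for all $x\in K$ within distance $c_1r(x)/4$ of $\partial K$. For the remaining points, repeat the argument in a disc inside $K$, with an arbitrary line through $x$ and $g=0$. ∎

**Lemma 3.3.** If $v\in H^1(\Omega)\cap C(\bar\Omega)$ satisfies (3.4), then

$$
\inf_{v_\ell\in V_\ell}|||v-v_\ell|||_s\le Ce^{-b\ell}\Big(\sum_Kh_K^{2s}M_K^2\Big)^{1/2},
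$$

where $C$ and $b$ may also depend on the constants in (3.4).

*Proof.* On each $T\subset K$ there is a polynomial $\pi_T$ of degree at most $\ell$ with

$$
\|v-\pi_T\|_{L^\infty(T)}+\|\nabla(v-\pi_T)\|_{L^2(T)}\le Ce^{-b\ell}M_K .
$$

On innermost cells, take $\pi_T=v(z)$. On the other cells, the local extensions of $v$ agree on overlaps and cover a complex neighbourhood of width $ch_T$, so (P) applies after scaling. By adding an affine function, we may assume that $\pi_T=v$ at the vertices of $T$.

On an interior edge of $\mathcal T_\ell$, parametrized by $t\in[0,1]$, the jump of these polynomials has the form $J(t)=t(1-t)J_0(t)$. Since $v$ is continuous, $\|J\|_\infty$ is bounded by the sum of the two adjacent errors. Markov's inequality gives $\|J_0\|_\infty\le C\ell^2\|J\|_\infty$.

We remove the jump by adding $\pm\lambda_1\lambda_2J_0(\lambda_2)$ on one adjacent cell, where $\lambda_1,\lambda_2$ are the barycentric coordinates of the end points. This correction vanishes on the other two edges. Its maximum norm and the $L^2$-norm of its gradient are at most $C\ell^4\|J\|_\infty$. The resulting $v_\ell\in V_\ell$ satisfies

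$$
\|\nabla(v-v_\ell)\|_{L^2(K)}^2+h_K^{-2}\|v-v_\ell\|_{L^2(K)}^2\le C\ell^9e^{-2b\ell}\max_{K'\subset\omega_K}M_{K'}^2 .
$$

Multiply by $h_K^{2s}$, sum over $K$, and decrease $b$. ∎

We now choose $(z^\circ,\rho^\circ)=(y_\ell,p_\ell)$, where

$$
\begin{aligned}
y_\ell&=R^1_\ell(u_h,0),&\varepsilon_z&=c_{\rm rel}\,\mu_1(y_\ell;(u_h,0)),\\
p_\ell&=R^1_\ell(y_d-y_\ell,0),&\varepsilon_\rho&=c_{\rm rel}\,\mu_1(p_\ell;(y_d-y_\ell,0))+\varepsilon_z .
\end{aligned}\tag{3.5}
$$

**Proposition 3.4.** We have $\|y_\ell-\hat y\|_{L^2(\Omega)}\le\varepsilon_z$, $\|p_\ell-\hat p\|_{L^2(\Omega)}\le\varepsilon_\rho$, and

$$
\varepsilon_z+\varepsilon_\rho\le Ce^{-b\ell}\big(\|\hat y-y_h\|_{L^2(\Omega)}+\|\hat p-p_h\|_{L^2(\Omega)}\big).
$$

*Proof.* The first two bounds follow from (3.2) and $\|\mathcal S\|=1$.

For $v=\hat y-y_h$, the functional $Av$ is polynomial. Lemma 3.2 applies with $f=g=0$, and $\sum_Kh_K^2M_K^2\le C\|v\|_{L^2}^2$. Since $y_h\in V_\ell$, Lemma 3.3 and (3.3) give $\varepsilon_z\le Ce^{-b\ell}\|v\|_{L^2}$.

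For $v'=\hat p-p_h$, the functional $Av'$ is the sum of a polynomial one and $(-v,0)$. The first application of Lemma 3.2 bounds $[v]_{K,a'}$, so the lemma applies to $v'$ as well. The corresponding numbers satisfy $\sum_Kh_K^2(M_K')^2\le C(\|v'\|_{L^2}^2+\|v\|_{L^2}^2)$. Hence

$$
\inf_{v_\ell\in V_\ell}|||\hat p-v_\ell|||_1\le Ce^{-b\ell}(\|v\|_{L^2}+\|v'\|_{L^2}).
$$

Finally, $w=A^{-1}(y_d-y_\ell)$ satisfies $|||w-\hat p|||_1\le C\|w-\hat p\|_{H^1}\le C\varepsilon_z$. Apply (3.3) to $w$ and absorb the powers of $\ell$ by decreasing $b$. ∎

### 3.3 The finite-rank operator

The following construction serves for both kinds of observation. Given $t\in(0,\frac12]$, let $\mathcal S_H$ be the Galerkin approximation of $\mathcal S$ by linear elements on an auxiliary quasi-uniform mesh, chosen such that

$$
\|\mathcal S-\mathcal S_H\|\le t^2/(2\|\mathcal S\|+1).
$$

The standard a-priori bounds for this norm are $CH^2$ for distributed and $CH^{3/2}$ for boundary observation. Thus $O(t^{-2})$ and $O(t^{-8/3})$ cells suffice, respectively. We obtain $\mathcal S_n$ from $\mathcal S_H$ by discarding all singular values not exceeding $t$. This computation does not involve $\mathcal T$, $x_h$, $y_d$ or the control bounds.

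**Lemma 3.5.** The operator $\mathcal S_n$ satisfies Assumption 2.1 with $\sigma=2t$, $\delta=2t^2$ and $\tau=0$, and $\|\mathcal S_n\|\le\|\mathcal S\|+1$. Its rank is at most $Ct^{-1}$ for distributed observation and at most $Ct^{-2/3}$ for boundary observation.

*Proof.* Both $\mathcal S-\mathcal S_H$ and $\mathcal S_H-\mathcal S_n$ have norm at most $t$. Both $\mathcal S^\star\mathcal S-\mathcal S_H^\star\mathcal S_H$ and $\mathcal S_H^\star\mathcal S_H-\mathcal S_n^\star\mathcal S_n$ have norm at most $t^2$. This proves the first sentence.

If the $j$-th singular value of $\mathcal S_H$ is retained, then that of $\mathcal S$ exceeds $t-t^2\ge t/2$. On the other hand, $A^{-1}$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)$, with traces in $H^{3/2}$ on each side of the polygon. Piecewise linear approximation therefore bounds the $j$-th singular value of $\mathcal S$ by $Cj^{-1}$ and $Cj^{-3/2}$, respectively. ∎

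### 3.4 Error estimator for the optimal control problem

The algorithm computes (3.5), solves (2.4), and increases $\ell$ until the test of Corollary 2.3 is passed. It needs numerical upper bounds for $c_{\rm rel}$ and for the constants in Section 3.3. Crude bounds increase the cost, but do not affect the guaranteed effectivity.

**Theorem 3.6.** Let the assumptions of Section 3.1 hold, and let $\alpha\in(0,1]$ and $q\in(0,1)$.

(a) *Total error.* Choose $t=q\alpha^{3/4}/12$, so that $n\le Cq^{-1}\alpha^{-3/4}$. On every level on which the test is passed,

$$
(1-q)\,\mathrm{err}\le\mathrm{est}\le(1+q)\,\mathrm{err}.
$$

The test is passed for all $\ell\ge C\log\frac2{q\alpha}$.

(b) *Control error.* Choose $t=(q\alpha/8)^{1/2}$, so that $n\le C(q\alpha)^{-1/2}$. On every level on which the test is passed,

$$
(1-q)\,\mathrm{err}_u\le\mathrm{est}_u\le(1+q)\,\mathrm{err}_u .
$$

If $\mathrm{err}_u>0$, the test is passed for all $\ell\ge C\log\frac{2\Lambda}{q\alpha}$, where $\Lambda=\mathrm{err}/(\sqrt\alpha\,\mathrm{err}_u)\ge1$.

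In both cases, the corresponding bounds (2.6) hold on every level. The constant $C$ depends only on $\Omega,\gamma,k$.

*Proof.* By Lemma 3.5, $\kappa\le\frac72\alpha^{-1/2}$. In case (a), this gives $\theta\le q/6+7q^2/144\le q/4$. In case (b), $\theta_u=q/4$. Since $\|\mathcal S\|=1$,

$$
\|\hat y-y_h\|+\|\hat p-p_h\|\le\|\bar y-y_h\|+\|\bar p-p_h\|+2\,\mathrm{err}_u\le4\alpha^{-1/2}\mathrm{err}.
$$

Proposition 3.4 now yields $\beta+\beta_u\le C\alpha^{-3/2}e^{-b\ell}\,\mathrm{err}$. On the stated levels, this is at most $\frac q8\mathrm{err}$ and $\frac q8\mathrm{err}_u$, respectively. Theorem 2.2 and Corollary 2.3 complete the proof. ∎

For fixed $q$ and $\alpha$, the number of unknowns in (a) is linear in $N$. The same is true in (b) as long as the control accounts for a fixed share of the total error. If $\mathrm{err}_u=0$, the test need not be passed, but the upper bound in (2.6) tends to zero exponentially in $\ell$.

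The estimator also locates the error. Once the test in (b) is passed, Corollary 2.3 gives

$$
\sum_{K\in\mathcal T}\big(\|\tilde u-u_h\|_{L^2(K)}-\|\bar u-u_h\|_{L^2(K)}\big)^2\le q^2\,\mathrm{err}_u^2 .
$$

For general $y_d\in L^2(\Omega)$, one uses a piecewise polynomial approximation $y_{d,h}$ in (3.5) and adds a bound for $\|\mathcal S^\star(y_d-y_{d,h})\|$ to $\varepsilon_\rho$. Then (2.6) remains valid, with a data oscillation term which does not decay in $\ell$.

### 3.5 An obstruction to closed formulas

The level in Theorem 3.6(b) depends on the error. We show that no fixed level would do. Recall that a set is *semialgebraic* if it is a finite union of sets described by finitely many polynomial equations and inequalities. We use the standard closure properties of such sets, see Bochnak et al. [1998, Chapter 2].

Let $\Omega=(0,1)^2$ be cut into two triangles along $x_1=x_2$. Let $\alpha>0$, $u_a=0$, $u_b=1$, and

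$$
y_d=t_0+t_1\xi-\xi^2,\qquad\xi=x_1-\tfrac12 .
$$

By the *discrete optimality system* we mean the Galerkin equations for state and adjoint state, together with $u_h=\operatorname{Proj}_{[u_a,u_b]}(p_h/\alpha)$ at the Lagrange nodes.

**Theorem 3.7.** There is an open disc of parameters $(t_0,t_1)$ on which the discrete optimality system for linear elements has a solution depending affinely on the parameters, and in which the set $\{\mathrm{err}_u=0\}$ is not semialgebraic. Consequently, no estimator $\eta(t_0,t_1)$ with a semialgebraic zero set satisfies $c\,\eta\le\mathrm{err}_u\le C\eta$ on this disc, for any $c,C>0$.

*Proof.* We have $A^{-1}y_d=t_0+t_1\phi(\xi)+\psi(\xi)$ with

$$
\phi(\xi)=\xi-\frac{\sinh\xi}{\cosh\frac12},\qquad
\psi(\xi)=\frac{\cosh\xi}{\sinh\frac12}-\xi^2-2 .
$$

By (2.2), $\bar u=0$ holds if and only if

$$
t_0+m(t_1)\le0,\qquad m(t_1):=\max_{|\xi|\le1/2}\big(t_1\phi(\xi)+\psi(\xi)\big).\tag{3.6}
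$$

Convexity of $\sinh$ on $[0,\frac12]$ shows that $0$ is the only maximizer of $\psi$. Moreover, $\psi''(0)<0$, $\phi'(0)>0$ and $\psi(0)>-0.081$.

Let $p_h\in\mathcal P^1$ be the Galerkin approximation of $A^{-1}y_d$, and consider first $t_1=0$. By symmetry, $p_h-t_0+\frac1{12}$ takes one value $v_1$ at the ends of the diagonal and one value $v_2$ at the other corners. Testing with $1$ and with $\max\{x_1-x_2,0\}$ gives

$$
2v_1+v_2=0,\qquad v_2-v_1+\tfrac1{12}(v_1+v_2)=-\tfrac1{360}.
$$

Thus $v_1=\frac1{1110}$, $v_2=-\frac1{555}$, and $\max p_h<t_0-0.082$. On a small disc around $(-\psi(0),0)$, we therefore have $p_h<0$, and $(0,0,p_h)$ solves the discrete system. On this disc, $\mathrm{err}_u=0$ is equivalent to (3.6).

Suppose that this set is semialgebraic. Its boundary is then semialgebraic, and so is $m$ near $0$. For small $t_1$, the maximizer $\xi(t_1)$ in (3.6) is unique and analytic, with $\xi'(0)=-\phi'(0)/\psi''(0)\ne0$. Furthermore,

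$$
m'(t_1)=\phi(\xi(t_1)),\qquad m(t_1)-t_1m'(t_1)=\psi(\xi(t_1)).
$$

So an arc of the curve $(\phi,\psi)$ is semialgebraic, and some nonzero polynomial $P$ vanishes on it. By analytic continuation, $P(\phi(\xi),\psi(\xi))=0$ for all $\xi\in\mathbb C$. Replacing $\xi$ by $\xi+\zeta$ with $\zeta\in2\pi i\mathbb Z$ yields

$$
P\big(\phi(\xi)+\zeta,\ \psi(\xi)-2\xi\zeta-\zeta^2\big)=0 .
$$

The left-hand side is a polynomial in $\zeta$, so it vanishes for all $\zeta\in\mathbb C$. At $\zeta=0$, the inner map has the Jacobian determinant $2\xi\cosh\xi/\cosh\frac12-\sinh\xi/\sinh\frac12$, which is not identically zero. Hence $P$ vanishes on an open set, a contradiction. ∎

The theorem covers all estimators obtained from a bounded number of arithmetic operations, roots, comparisons and finite-dimensional linear or convex quadratic problems. It also covers sums of $L^2$-norms of functions which are semialgebraic in $(x,t_0,t_1)$. In particular, it applies to the usual residual estimators and to $\mathrm{est}_u$ on any fixed level. It does not exclude efficiency up to additional terms.

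## 4 Distributed control of an elliptic equation with boundary observation

Now let $Z=L^2(\partial\Omega)$. Then $\mathcal Su=(A^{-1}u)|_{\partial\Omega}$, $\mathcal S^\star g=A^{-1}(0,g)$ and $z_h=y_h|_{\partial\Omega}$. We keep the assumptions of Section 3.1, with $y_d$ piecewise polynomial on the boundary edges.

### 4.1 The weighted residual estimator is not efficient

With $d_K=\operatorname{dist}(K,\partial\Omega)$, Schneider and Wachsmuth [2015, Section 4.1] bound $\|\mathcal Su_h-z_h\|_Z$ by a multiple of $\eta_{\rm state}$, where

$$
\eta_{\rm state}^2=\sum_K\min\{h_K^3,\,d_K^{1-2k}h_K^{2k+2}\}\,\mathcal R_K^2,
$$

$$
\mathcal R_K^2=\|u_h+\Delta y_h-y_h\|_{L^2(K)}^2+h_K^{-1}\|[\![\partial_ny_h]\!]\|^2_{L^2(\partial K)} .
$$

The estimator for $\mathrm{err}$ in their Theorem 4.2 is at least $\eta_{\rm state}$. The next result shows that neither estimator is efficient.

**Theorem 4.1.** Let $\Omega=(0,1)^2$, $k\in\{1,2\}$, $\alpha>0$, $y_d=2$ and $u_b=4$. Let $\mathcal T$ consist of $m\times m$ equal squares, each cut by a diagonal, where $m\ge32$ is divisible by $4$. Then there are $u_a\in\mathcal P^k$ with $1\le u_a\le3$ and a solution of the discrete optimality system such that $\eta_{\rm state}>0$ and

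$$
\|\mathcal Su_h-z_h\|_Z+\mathrm{err}\le C_\alpha\,e^{-bm}\,\eta_{\rm state}.
$$

The constants $C_\alpha$ and $b$ do not depend on $m$.

*Proof.* Let $Q=[\frac14,\frac34]^2$ and $j=km/2\ge16$. The pairs $(y^*,u^*)\in(\mathcal P^k)^2$ supported in $Q$ form a space of dimension $2(j-1)^2$. The discrete state equation imposes at most $(j+1)^2$ conditions on them. We also require $u^*$ to be orthogonal to all polynomials of degree at most $j$. Since

$$
2(j-1)^2>(j+1)^2+\tfrac12(j+1)(j+2),
$$

a nonzero pair remains. We have $u^*\ne0$, since otherwise $y^*=0$ as well. We normalize $\|u^*\|_{L^\infty}=1$ and set

$$
u_a=u_h=2+u^*,\qquad y_h=2+y^*,\qquad p_h=0 .
$$

As $y_h=y_d$ on $\partial\Omega$, this triple solves the discrete system. The projection formula even holds at every point.

Let $\|g\|_Z=1$. The function $\mathcal S^\star g$ is bounded in $H^1(\Omega)$ and solves the homogeneous equation in $\Omega$. By interior regularity, (H) and (P), it differs on $Q$ by at most $Ce^{-bj}$ from a polynomial of degree at most $j$. Therefore

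$$
\|\mathcal Su_h-z_h\|_Z=\sup_{\|g\|_Z=1}(u^*,\mathcal S^\star g)\le Ce^{-bm}\|u^*\|_{L^2}.
$$

The adjoint equation and the variational inequality are satisfied exactly. So the left-hand side equals the abstract estimator $\mathrm{est}_{\rm SW}$, and (1.2) gives $\mathrm{err}\le C_\alpha e^{-bm}\|u^*\|_{L^2}$.

It remains to bound $u^*$ by the estimator. Let $\mathcal R^2=\sum_K\mathcal R_K^2$. Since $k\le2$, $\Delta y^*$ is constant on each cell. Hence $u^*-y^*$ has the same cellwise gradient as the cell residual. An inverse estimate and Friedrichs' inequality give $\|u^*-y^*\|_{L^2}\le Cm\mathcal R$, and thus $\|\Delta y^*\|_{L^2}\le Cm\mathcal R$ for the cellwise Laplacian.

Cellwise integration by parts and an inverse trace estimate now yield $\|\nabla y^*\|_{L^2}^2\le Cm\mathcal R\|y^*\|_{L^2}$. By Friedrichs' inequality, $\|y^*\|_{L^2}\le Cm\mathcal R$, and so $\|u^*\|_{L^2}\le Cm\mathcal R$. All weights in $\eta_{\rm state}^2$ are at least $h_K^6$. Therefore $0<\|u^*\|_{L^2}\le Cm^4\eta_{\rm state}$, and the claim follows after decreasing $b$. ∎

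All data in this example are piecewise polynomial, so the failure is not due to data oscillation.

### 4.2 Error estimator for the optimal control problem

Our construction provides a replacement. In place of (3.5), let

$$
\begin{aligned}
y_\ell&=R_\ell^{1/2}(u_h,0),&\varepsilon_z&=c_{\rm rel}\,\mu_{1/2}(y_\ell;(u_h,0)),\\
p_\ell&=R^1_\ell(0,g_\ell),&\varepsilon_\rho&=c_{\rm rel}\,\mu_1(p_\ell;(0,g_\ell))+\|\mathcal S\|\varepsilon_z ,
\end{aligned}
$$

where $g_\ell=y_d-y_\ell$ on $\partial\Omega$ and $g_\ell=0$ on interior edges. By (3.2), the pair $(z^\circ,\rho^\circ)=(y_\ell|_{\partial\Omega},p_\ell)$ satisfies Assumption 2.1.

**Theorem 4.2.** Let $\alpha\in(0,1]$, $q\in(0,1)$ and $D=\|u_h\|_{L^2(\Omega)}+\|y_d\|_Z$. Let $(\mathcal E,\eta)$ be one of the following pairs:

- $(\mathrm{err},\mathrm{est})$, with $t=cq\alpha^{3/4}$ for a sufficiently small $c=c(\Omega)$, so that $n\le Cq^{-2/3}\alpha^{-1/2}$;
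- $(\mathrm{err}_u,\mathrm{est}_u)$, with $t=(q\alpha/8)^{1/2}$, so that $n\le C(q\alpha)^{-1/3}$.

The corresponding bounds (2.6) hold on every level. Whenever the test of Corollary 2.3 is passed, $(1-q)\,\mathcal E\le\eta\le(1+q)\,\mathcal E$. If $\mathcal E>0$, the test is passed for all

$$
\ell\ge C\log\Big(2+\frac{D}{q\alpha\,\mathcal E}\Big).
$$

*Proof.* Let $\hat y=A^{-1}u_h$ and $v=\hat y-\mathcal I\hat y$. The functional $Av$ is polynomial. By the interpolation estimate and $H^2$-regularity, the numbers of Lemma 3.2 satisfy $\sum_KM_K^2\le CD^2$. Lemma 3.3 and (3.3) with $s=\frac12$ give $\varepsilon_z\le Ce^{-b\ell}D$.

For $\hat p=\mathcal S^\star(y_d-\hat y)$, the functional $A\hat p$ is the sum of a polynomial one and $(0,-v|_{\partial\Omega})$. On a boundary edge $E$ of $K$, we have $[v]_{E,ca'}\le[v]_{K,a'}\le CM_K$. So Lemma 3.2 applies to $\hat p$, with $\sum_Kh_K^2(M'_K)^2\le CD^2$. Moreover, $|||\mathcal S^\star g_\ell-\hat p|||_1\le C\varepsilon_z$. Lemma 3.3 and (3.3) with $s=1$ give $\varepsilon_\rho\le Ce^{-b\ell}D$.

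By Lemma 3.5, $\kappa\le C\alpha^{-1/2}$. Hence $\beta+\beta_u\le C\alpha^{-1}e^{-b\ell}D$, and the choices of $t$ ensure $\theta\le q/4$ and $\theta_u\le q/4$, respectively. Theorem 2.2 and Corollary 2.3 complete the proof. ∎

## 5 Conclusion and outlook

For the two model problems with piecewise polynomial desired state and $\alpha\le1$, a nonzero control error or total error can be determined to any prescribed relative accuracy on every shape-regular mesh. The regularization parameter affects only the cost. For the control error, no fixed semialgebraic formula achieves even a bounded ratio. The weighted residual estimator for boundary observation can overestimate the error by an exponentially large factor.

We have counted unknowns rather than operations, and we have not carried out numerical experiments. Theorem 4.1 does not decide efficiency in the special case of constant control bounds. Section 2 is independent of the space dimension, but an analogue of Section 3.2 in three dimensions would also have to resolve singularities along mesh edges.
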